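# Absolute Continuity of Bernoulli Convolutions under Lehmer's Conjecture: A Fisher Information Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Lehmer's conjecture implies absolute continuity of the Bernoulli convolution $\nu_\lambda$ for every $\lambda$ in some interval $(\lambda_0,1)$. To our knowledge, the conjecture was previously known to imply only full dimension. The implication follows from an unconditional theorem: if $\varepsilon$ is small and $\nu_{1-\varepsilon}$ is singular, then $1-\varepsilon$ is approximated exponentially well by algebraic numbers of logarithmic Mahler measure $O(\varepsilon\log^3(1/\varepsilon))$. We run the forward process of a diffusion model on the measure and pose a control problem whose state is the Fisher information and whose control is a schedule of digit blocks. A geometric schedule succeeds once $n$ digits carry linearly many bits of information at an exponentially small noise level. We verify this condition by a lattice argument that needs no separation hypothesis. The results extend to every bounded digit distribution with two atoms.

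## 1 Introduction

The Bernoulli convolution $\nu_\lambda$ is the law of $\sum_{k\ge0}\pm\lambda^k$ with independent fair signs. It is either singular or absolutely continuous, and deciding which, for $\lambda\in(1/2,1)$, is a long-standing problem. Erdős (1939) proved singularity when $1/\lambda$ is a Pisot number. Solomyak (1995) proved absolute continuity for almost every $\lambda$, and Shmerkin (2014), building on Hochman (2014), showed that the exceptions have Hausdorff dimension zero. A folklore conjecture says that there are no exceptions near $1$; see Varjú (2018).

Results for individual parameters depend on the Mahler measure $M(\lambda)$. For algebraic $\lambda$, Varjú (2019a) proved absolute continuity when $1-\lambda$ is small in terms of $M(\lambda)$. The strongest criterion of this kind that we know is that of Kittle and Kogler (2024), which for large $M(\lambda)$ requires
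$$1-\lambda\le c\,(\log\log M(\lambda))^{-2}.$$
These criteria cover no transcendental parameter, and they do not cover all the rationals in any interval.

More is known about dimension. Breuillard and Varjú (2019) showed that Lehmer's conjecture implies $\dim\nu_\lambda=1$ for all $\lambda$ near $1$. Full dimension does not imply that a density exists. Their argument extracts arithmetic information from $n$ digits at scale $n^{-Cn}$, while the criteria for absolute continuity need it at scale $e^{-Cn}$. Appendix A discusses related work further.

In this paper we close that gap. Our formulation resembles an idea that Kong, Wang and Srikant (2026) introduced for diffusion models: replace the evolving density by its Fisher information, which obeys a scalar ODE, and design a schedule against that state. Here the schedule decides which digits are used at which noise level.

Our contributions are as follows.

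1. **A control formulation.** We bound the Fisher information of the noisy measure through the value of a scheduling problem. This recasts the variance summation method of Kittle and Kogler, with a mutual information hypothesis in place of separation.
2. **Information at exponential scales.** For every $\lambda$, either $n$ digits carry $\Omega(n)$ information at noise level $e^{-Cn}$, or an integer polynomial of small Mahler measure is exponentially small at $\lambda$. This is the main new ingredient.
3. **Absolute continuity on an interval.** Every singular parameter near $1$ lies in the closure of the algebraic numbers of very small Mahler measure. Under Lehmer's conjecture there is no such parameter.

**General notation.** Logarithms are natural. We write $H$, $\mathsf h$ and $I$ for Shannon entropy, differential entropy and mutual information. The letter $Z$, with or without a subscript, is an independent standard Gaussian. For a vector or polynomial, $\|\cdot\|$ is the Euclidean norm of the coefficients, and $\|\cdot\|_1$ is the $L^1(\mathbb R)$ norm. The constants $c,c_i\in(0,1]$ and $C,C_i\ge1$ are absolute. In limits $\tau,T\to\infty$, the constants in $O(\cdot)$ may depend on all fixed parameters.

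## 2 Preliminaries and Problem Setup

**The measure.** Fix $\lambda\in(1/2,1)$, and put $\varepsilon=1-\lambda$ and $\chi=\log(1/\lambda)$, so that $\varepsilon\le\chi\le2\varepsilon$. For i.i.d. digits $\xi_k$, define
$$X=\sum_{k\ge0}\xi_k\lambda^k,\qquad X_B=\sum_{k\in B}\xi_k\lambda^k,\qquad X_n=X_{[0,n)}.$$
A *block* is a finite interval $B$ of nonnegative integers.

**Assumption 1.** The digits are bounded, and for some $p\in(0,1]$ they take each of the values $0$ and $1$ with probability at least $p/2$.

This assumption is in force throughout. Every bounded digit law with two atoms satisfies it after an affine change of variable. The measure $\nu_\lambda$ corresponds to $p=1$.

**Forward process.** For a bounded random variable $W$ and $\tau\in\mathbb R$, let $Y_\tau=e^\tau W+Z$, with density $p_\tau$ and score $s_\tau=p_\tau'/p_\tau$. As $\tau$ decreases, $p_\tau$ follows the Ornstein–Uhlenbeck flow. Set
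$$\mathcal J_\tau(W)=\mathbb E\,s_\tau(Y_\tau)^2,\qquad \mathcal D_\tau(W)=1-\mathcal J_\tau(W),\qquad \mathcal I_\tau(W)=I(W;Y_\tau).$$
Tweedie's formula $s_\tau(Y_\tau)=-\mathbb E[Z\mid Y_\tau]$ and the I-MMSE identity (Guo, Shamai and Verdú, 2005) give
$$\dot{\mathcal I}_\tau=\mathcal D_\tau=e^{2\tau}\,\mathbb E\operatorname{Var}(W\mid Y_\tau)\in[0,1].\tag{1}$$
Thus $\mathcal D_\tau$ measures the dimension of $W$ at scale $e^{-\tau}$.

The Fisher information ODE (Kong et al., 2026, with coefficients $(f,g)=(1,2)$ and time reversed) and the concavity of entropy power, $\mathbb E\,s_\tau'(Y_\tau)^2\ge\mathcal J_\tau^2$ (Villani, 2000), give
$$\dot{\mathcal D}_\tau=2\mathcal J_\tau-2\,\mathbb E\,s_\tau'(Y_\tau)^2\le2\mathcal D_\tau(1-\mathcal D_\tau).\tag{2}$$
If $\int_0^\infty\mathcal J_\tau(X)\,d\tau<\infty$, then $X$ has a density with finite entropy (Lemma 1). Our goal is therefore to make $\mathcal J_\tau(X)$ decay fast enough.

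**Mahler measure.** For $P=a\prod_i(z-\eta_i)$, let $M(P)=|a|\prod_i\max(1,|\eta_i|)$. This quantity is multiplicative, is unchanged by reversing the coefficients, and satisfies Landau's inequality $M(P)\le\|P\|$. For algebraic $\eta$, $M(\eta)$ is the measure of its minimal polynomial over $\mathbb Z$. If $\eta\ne0$, then $M(\eta)\ge1/|\eta|$.

*Lehmer's conjecture* (Lehmer, 1933) asserts that there is $t_0\in(0,1]$ such that no algebraic number satisfies $0<\log M(\eta)\le t_0$.

## 3 Main Results

Section 3.1 reduces absolute continuity to a lower bound on mutual information, and Section 3.2 supplies that bound. Section 4 outlines the arguments. Complete proofs are in Appendices B–D.

### 3.1 A Control Formulation for Absolute Continuity

Fix a target level $T$. For the block $B=[k,k+n)$, the variable $X_B$ has the law of $\lambda^kX_n$. Hence
$$\mathcal D_T(X_B)=\mathcal D_{T-k\chi}(X_n).\tag{3}$$
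Choosing a block thus means choosing a trajectory of (2), through $n$, and a time on it, through $k$. A *schedule* is a finite family of disjoint blocks. For $a\in(0,1]$, consider the problem
$$V_a(T)=\sup_{\text{schedules }\{B_i\}}\ \sum_i\mathcal D_T(X_{B_i})\qquad\text{subject to}\quad\mathcal D_T(X_{B_i})\ge a\ \text{ for all }i.\tag{4}$$
Its value controls the Fisher information of the whole measure.

**Theorem 1.** *Suppose that $V_a(T)\ge\kappa\log T-O(1)$ and that $\gamma:=c_1\kappa/\log(e/a)\ge2$. Then $\mathcal J_\tau(X)=O(\tau^{-\gamma})$.*

We do not know the trajectories in (4). By (1), however, mutual information determines their integrals, and this is enough to find a good schedule.

**Theorem 2.** *Let $0<h\le S$, and suppose that $\mathcal I_{Sn}(X_n)\ge hn$ for all large $n$. If*
$$\gamma:=\frac{c_2\,h}{\chi\log^2(eS/h)}\ge2,$$
*then $\mathcal J_\tau(X)=O(\tau^{-\gamma})$.*

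The schedule uses geometrically growing block lengths and gains value at a constant rate in $\log T$. It matters that $S$ does not depend on $n$. With $S\asymp\log n$, the same schedule guarantees only $o(\log T)$, which is too little for Theorem 1.

### 3.2 Information at Exponential Scales

**Theorem 3.** *For each $t\in(0,1]$ there is $n_0(t)$ such that, for all $n\ge n_0(t)$ and $\tau\ge0$, at least one of the following holds.*

*(i) Some nonzero $g\in\mathbb Z[z]$ has $\deg g<n$, $\log M(g)\le t$ and $|g(\lambda)|\le e^{2tn-\tau}$.*

*(ii) $\mathcal I_\tau(X_n)\ge c_3\,p\,t\,n/\log(e/t)$.*

Call $\lambda$ *$t$-approximable* if, for infinitely many $n$, there is an algebraic $\eta\in\mathbb C$ with
$$\deg\eta<n,\qquad\log M(\eta)\le t,\qquad|\lambda-\eta|\le e^{-n}.$$
We allow $\eta=\lambda$. Theorems 2 and 3 combine into our main result.

**Theorem 4.** *Let $t\in(0,1]$, and suppose that $\lambda=1-\varepsilon$ is not $t$-approximable. If*
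$$\gamma:=\frac{c\,p\,t}{\varepsilon\log^3(e/\varepsilon)}\ge2,$$
*then $\mathcal J_\tau(X)=O(\tau^{-\gamma})$. In particular, $X$ has a density with finite entropy.*

**Corollary 1.** *There are absolute constants $\varepsilon_0>0$ and $C$ such that, if $\varepsilon<\varepsilon_0$ and $\nu_{1-\varepsilon}$ is singular, then $1-\varepsilon$ is $t$-approximable with $t=C\varepsilon\log^3(e/\varepsilon)$.*

**Corollary 2.** *Assume Lehmer's conjecture. Then $\nu_\lambda$ is absolutely continuous for every $\lambda$ in some interval $(\lambda_0,1)$. The same holds for every digit law satisfying Assumption 1, with $\lambda_0$ depending only on $p$.*

Theorems 1–4 and Corollary 1 are unconditional. Three comments put them in context.

- **Size of $t$.** Since $M(\eta)\ge1/|\eta|$, the number $1-\varepsilon$ is never $t$-approximable for $t<\varepsilon$. The value of $t$ in Corollary 1 exceeds this floor only by a polylogarithmic factor.
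- **Rational parameters.** Let $\lambda$ have denominator $b$ in lowest terms, and take $t=1/2$ and $S=1+\log b$. A polynomial as in (i) cannot vanish at $\lambda$, because $M(\lambda)=b>e^t$. Hence $|g(\lambda)|>b^{-n}$, and (i) fails at $\tau=Sn$. Theorem 2 then recovers the threshold $(\log\log b)^{-2}$ of Kittle and Kogler. Under Lehmer's conjecture, the dependence on $b$ disappears.
- **Other parameters.** Corollary 2 covers all transcendental $\lambda$ near $1$, including Liouville numbers. It also covers homogeneous self-similar measures with arbitrary distinct real translations.

## 4 Proof Sketches for Theorems 1–4

**Proof Sketch for Theorem 1.**

**Step 1: Grouping.** By (1), $\mathcal D_T(X_B)$ is a posterior variance. Once a group of blocks has total value $C\log(e/a)$, Stein's method shows that its sum has a small score at a slightly higher noise level.

**Step 2: One derivative per group.** With $m$ independent groups, we put one derivative on each factor of the convolution. The part of the law at the corresponding frequency then has $L^1$ norm at most $e^{-m}$.

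**Step 3: Summation.** Since $m$ is a large multiple of $\log T$, these parts are summable over all levels.

**Proof Sketch for Theorem 2.** The trajectory $\mathcal D_\tau(X_n)$ has integral at least $hn/2$ over a window $hn\lesssim\tau\le Sn$. Inequality (2) prevents this mass from hiding between the grid points $T-k\chi$. Blocks of length $n$ therefore collect value of order $h/\chi$ from the window. Up to a constant factor, there are $\log T/\log(eS/h)$ disjoint windows below $T$.

**Proof Sketch for Theorem 3.** Give the integer polynomials the quadratic form $\|P\|^2+e^{2\tau}P(\lambda)^2$.

**Step 1: A dense sublattice yields a polynomial.** Multiplication by $z$ is a contraction. So if one sublattice is dense, the sum of the shifts of an extremal one is dense too. That sum spans the multiples of a single polynomial $g$ up to some degree. Its determinant bounds both $M(g)$ and $|g(\lambda)|$.

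**Step 2: Otherwise the observation is informative.** If no sublattice is dense, a reverse Minkowski theorem bounds the entropy of any integer vector given a noisy evaluation at $\lambda$. We apply this to a binomial vector and then split that vector into binary digits.

**Proof Sketch for Theorem 4.** A polynomial of small Mahler measure has few roots near $\lambda$. If it is exponentially small at $\lambda$, one of them is exponentially close. Thus alternative (ii) holds for all large $n$, and Theorem 2 applies.

## 5 Conclusion

Tracking Fisher information along the forward process reduces absolute continuity to an information bound at exponentially small noise. For $\lambda$ near $1$, algebraic numbers of small Mahler measure are the only obstruction to that bound. The folklore conjecture therefore follows from Lehmer's conjecture. We do not prove it unconditionally, we have not computed $\lambda_0$, and the method does not reach parameters far from $1$.

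## A Additional Related Works

Varjú (2019b) proved that $\dim\nu_\lambda=1$ for every transcendental $\lambda\in(1/2,1)$. A recent preprint (OpenAI, 2026) gives the dimension of every self-similar measure on the line in terms of its entropy rate. Full dimension says that $\mathcal J_\tau(X)$ tends to zero on average, whereas we need it to be integrable.

The architecture of Theorems 1 and 2 comes from earlier work. Varjú (2019a) split the digits into blocks that each carry entropy at a common scale. Kittle (2024) brought in Gaussian smoothing and the derivative of the smoothed entropy. Kittle and Kogler (2024) sum conditional variances, apply a normal approximation, and multiply the resulting gains. Their criterion has the same squared logarithm as Theorem 2. From Kong et al. (2026) we take the Fisher information ODE, closed by entropy power concavity, which gives Lemma 1(a). Lemma 2 uses the exchangeable pairs of Stein (1986).

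The closest predecessors of Theorem 3 are due to Breuillard and Varjú. Their 2020 paper bounds the entropy rate from below by the Mahler measure for algebraic $\lambda$, also by comparison with a Gaussian. Their 2019 paper shows that near-collisions at scale $n^{-Cn}$ force a common root. We replace that step by the theory of lattice slopes (Stuhler, 1976; Grayson, 1984), from which Lemma 4 and the closure properties in Lemma 5 come.

## B Preliminaries

Write $\omega_\tau(W)=\|p_\tau'\|_1=\mathbb E|s_\tau(Y_\tau)|$.

**Lemma 1.** *Let $W$ be bounded.*

*(a) For $u\ge0$, $\mathcal D_{\tau+u}\le e^{2u}\mathcal D_\tau$.*

*(b) $\mathcal J_\tau\le3^{1/3}\omega_\tau^{2/3}$.*

*(c) If $\int_0^\infty\mathcal J_\tau\,d\tau<\infty$, then $W$ has a density with finite entropy.*

*Proof.* Part (a) follows from (2) and Grönwall's inequality.

For (b), Tweedie's formula and Jensen's inequality give $\mathbb Es_\tau^4\le3$. Hölder's inequality gives $\mathbb Es_\tau^2\le(\mathbb E|s_\tau|)^{2/3}(\mathbb Es_\tau^4)^{1/3}$.

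For (c), the entropy $\mathsf h(W+e^{-\tau}Z)=\mathcal I_\tau-\tau+\mathsf h(Z)$ has derivative $-\mathcal J_\tau$, so it stays bounded below. The relative entropy of $W+e^{-\tau}Z$ with respect to $\mathcal N(0,1)$ is therefore bounded as $\tau\to\infty$. By lower semicontinuity, that of $W$ is finite. ∎

## C Proofs of Theorems 1 and 2

### C.1 The Score of a Group

**Lemma 2.** *For $a,\delta\in(0,1]$ there is $b=b(a,\delta)$ with the following property. If $W_1,\dots,W_N$ are independent and bounded, $\mathcal D_\tau(W_i)\ge a$ for all $i$, and*
$$\sum_i\mathcal D_\tau(W_i)\ge4608\,\delta^{-4}\log(e/a),$$
*then $W=\sum_iW_i$ satisfies $\omega_{\tau-b}(W)\le\delta$.*

*Proof.* By scaling, take $\tau=0$. Let $Y_i=W_i+Z_i$, and let $W_i'$ be a conditionally independent copy of $W_i$ given $Y_i$, with the triples independent over $i$. The pair $(W_i,W_i')$ is exchangeable. By (1), $D_i=W_i'-W_i$ satisfies $\mathbb ED_i^2=2\mathcal D_0(W_i)$.

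Both $Y_i-W_i$ and $Y_i-W_i'$ are standard Gaussians, and $D_i$ is their difference. Cauchy–Schwarz therefore gives $\mathbb Ee^{D_i^2/16}\le\mathbb Ee^{Z^2/4}=\sqrt2$. Put $L=\sqrt{32\log(46/a)}$. Since $x^2\le32e^{x^2/32}$,
$$\mathbb E\big[D_i^2\mathbf 1_{|D_i|>L}\big]\le32\sqrt2\,e^{-L^2/32}\le a.$$
The variables $\bar D_i=D_i\mathbf 1_{|D_i|\le L}$ are independent and symmetric. Using $\log(46/a)\le4\log(e/a)$, we get
$$v:=\sum_i\mathbb E\bar D_i^2\ge\sum_i\mathcal D_0(W_i)\ge36L^2/\delta^4.$$

Let $\rho=L/\delta$ and $b=\log\rho$. For measurable $u$ with $|u|\le1$, set $F(x)=\mathbb E\,u(x/\rho+Z)$. Then $|F|\le1$, $|F'|\le1/\rho$ and $|F''|\le1/\rho^2$, because $\mathbb E|Z|\le1$ and $\mathbb E|Z^2-1|\le1$. By duality,
$$\omega_{-b}(W)=\sup_u\rho\,\mathbb EF'(W).$$

Swapping $W_i$ and $W_i'$ gives $\mathbb E[\bar D_iF(W+D_i)]=-\mathbb E[\bar D_iF(W)]$. Hence
$$\mathbb E\big[\bar D_i\big(F(W+D_i)-F(W)\big)\big]=-2\,\mathbb E[\bar D_iF(W)].$$
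Apply Taylor's formula on the left and sum over $i$. Since $\mathbb E|\sum_i\bar D_i|\le\sqrt v$,
$$\mathbb E\Big[F'(W)\sum_i\bar D_i^2\Big]\le2\sqrt v+\frac{Lv}{2\rho^2}.$$
The sum $\sum_i\bar D_i^2$ has mean $v$ and variance at most $L^2v$. Replacing it by $v$ changes the left side by at most $L\sqrt v/\rho$. Therefore
$$\rho\,\mathbb EF'(W)\le\frac{2\rho+L}{\sqrt v}+\frac L{2\rho}\le\frac{3\rho}{\sqrt v}+\frac\delta2\le\delta.\qquad∎$$

### C.2 Combining Groups

Fix a Schwartz function $\Phi$ whose Fourier transform $\hat\Phi(w)=\int e^{-iwx}\Phi(x)\,dx$ has compact support and equals $1$ near $0$. Let $\Phi_\tau(x)=e^\tau\Phi(e^\tau x)$ and $\Psi_\tau=\Phi_\tau-\Phi_{\tau-1}$.

**Lemma 3.** *Let $\nu$ be the law of a sum $W_0+W_1+\dots+W_m$ of independent bounded variables, with $m\ge1$. Then*
$$\|\nu*\Psi_\tau\|_1\le C_2^m\prod_{j=1}^m\omega_\tau(W_j).$$

*Proof.* By scaling, take $\tau=0$. The support of $\hat\Psi_0$ is compact and avoids $0$. So there is a Schwartz function $G$ with $\hat G(w)=e^{w^2/2}/(iw)$ on that support. Let $\nu_0$ be the law of $W_0$, and let $f_j$ be the density of $W_j+Z$. Comparing Fourier transforms gives
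$$\nu*\Psi_0=\Psi_0*\nu_0*(G*f_1')*\dots*(G*f_m').$$
The $L^1$ norm of the right side is at most $\|\Psi_0\|_1\|G\|_1^m\prod_j\|f_j'\|_1$. ∎

### C.3 Proof of Theorem 1

Put $\delta=1/(eC_2)$, $C_1=4608\,\delta^{-4}$, $c_1=1/(4C_1)$ and $v_0=C_1\log(e/a)$. For large $T$, take a feasible schedule in (4) of value at least $\kappa\log T-O(1)$.

Collect its blocks greedily into groups, closing a group when its value reaches $v_0$. Each block has value at most $1$, so each group has value at most $2v_0$. The number $m$ of completed groups thus satisfies
$$m\ge\frac{\kappa\log T}{2v_0}-O(1)=2\gamma\log T-O(1).$$

Let $W_j$ be the sum of $X_B$ over the $j$th group, and let $W_0$ collect all remaining terms of $X$. These variables are independent. Lemma 2 gives $\omega_{T-b}(W_j)\le\delta$ for $j\ge1$. By Lemma 3, the law $\nu$ of $X$ satisfies $\|\nu*\Psi_{T-b}\|_1\le e^{-m}$. Since $b$ does not depend on $T$,
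$$\|\nu*\Psi_j\|_1=O(j^{-2\gamma}).$$

The sequence $\nu*\Phi_j$ is therefore Cauchy in $L^1$, and it converges to $\nu$ in the sense of distributions. For $j_0=\lfloor\tau/2\rfloor$ we may write
$$\nu=\nu*\Phi_{j_0}+\sum_{j>j_0}\nu*\Psi_j.$$
Let $\varphi$ be the density of $e^{-\tau}Z$. Then $\omega_\tau(X)=e^{-\tau}\|(\nu*\varphi)'\|_1$ and $e^{-\tau}\|\varphi'\|_1\le1$. Put the derivative on $\Phi_{j_0}$ in the first term and on $\varphi$ in the others. This gives
$$\omega_\tau(X)\le e^{-\tau/2}\|\Phi'\|_1+\sum_{j>j_0}\|\nu*\Psi_j\|_1=O(\tau^{1-2\gamma}).$$
Lemma 1(b) finishes the proof, because $\frac23(2\gamma-1)\ge\gamma$ for $\gamma\ge2$. ∎

### C.4 Proof of Theorem 2

Take $c_2=c_1/192$. Then $\gamma\ge2$ implies $\chi\le h/8$. Put $a=h/(16S)$ and $A=\frac12\log(1+\operatorname{Var}X)$. The Gaussian capacity bound gives $\mathcal I_\tau(X_n)\le\tau+A$ for $\tau\ge0$. Choose $n_1$ so that the hypothesis holds for all $n\ge n_1$ and $hn_1/4\ge\chi+A$.

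**One window.** Let $n\ge n_1$ and $T\ge Sn$. Write $\tau_k=T-k\chi$, and set
$$\mathcal K=\{k\ge0:\ hn/4\le\tau_k\le Sn\}.$$
The intervals $[\tau_k,\tau_k+\chi]$ with $k\in\mathcal K$ cover $[hn/4+\chi,\,Sn]$. By Lemma 1(a), the bound $e^{2\chi}\le4$, and (1),
$$4\chi\sum_{k\in\mathcal K}\mathcal D_{\tau_k}(X_n)\ge\mathcal I_{Sn}(X_n)-\mathcal I_{hn/4+\chi}(X_n)\ge\frac{hn}2.$$

Since $|\mathcal K|\le Sn/\chi$, the terms smaller than $a$ contribute at most $hn/(16\chi)$ to the sum. The other terms contribute at least $hn/(16\chi)$. Among those, some residue class of $k$ modulo $n$ contributes at least $h/(16\chi)$.

The corresponding blocks $[k,k+n)$ are disjoint. By (3), they form a feasible schedule of value at least $h/(16\chi)$. Since $\chi\le h/8$, every digit $k'$ that they use has $\tau_{k'}\in(hn/8,\,Sn]$.

**All windows.** Let $R=\lceil8S/h\rceil$, and use the lengths $n=n_1R^i$, $i\ge0$, with $Sn\le T$. Their windows $(hn/8,Sn]$ are disjoint, so the schedules can be merged. Hence
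$$V_a(T)\ge\frac h{16\chi\log R}\log T-O(1).$$
Finally, $\log R\le3\log(eS/h)$ and $\log(e/a)\le4\log(eS/h)$. Theorem 1 therefore applies with exponent at least $\gamma$. ∎

## D Proofs of Theorems 3 and 4

### D.1 Determinants

Identify $\mathbb Z^n$ with the set $\mathbb Z[z]_{<n}$ of integer polynomials of degree less than $n$. A *lattice* here is a finitely generated subgroup of $\mathbb Z[z]$. Given a positive definite quadratic form, $\det\Gamma$ is the covolume of $\Gamma$ in its real span, with $\det\{0\}=1$. We use the standard fact that a lattice has only finitely many subgroups of determinant below any given bound.

**Lemma 4.** *Let $B\subset A$ and $B'\subset A'$ be lattices. Suppose that a linear contraction maps $A$ into $A'$ and $B$ into $B'$, and induces an isomorphism $A/B\to A'/B'$. Then*
$$\det A'/\det B'\le\det A/\det B.$$

*Proof.* Give $\operatorname{span}A/\operatorname{span}B$ the quotient norm. The ratio $\det A/\det B$ equals the covolume of the image of $A$ in this space, divided by the order of the torsion subgroup of $A/B$. The isomorphism preserves the torsion subgroup. On the quotient spaces it induces a bijective contraction that maps one image lattice onto the other. ∎

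Applying this to the identity map and $\Gamma/(\Gamma\cap\Gamma')\cong(\Gamma+\Gamma')/\Gamma'$ gives
$$\det(\Gamma+\Gamma')\,\det(\Gamma\cap\Gamma')\le\det\Gamma\,\det\Gamma'.\tag{5}$$

### D.2 A Dense Sublattice Yields a Polynomial

Equip $\mathbb R[z]$ with the form
$$q(P)=\|P\|^2+e^{2\tau}P(\lambda)^2.\tag{6}$$
Since $\lambda<1$, we have $q(zP)\le q(P)$.

**Lemma 5.** *If some subgroup $\Gamma\subset\mathbb Z[z]_{<n}$ has $\det\Gamma<e^{t\operatorname{rank}\Gamma}$, then alternative (i) of Theorem 3 holds.*

*Proof.* Put $\phi(\Gamma)=\log\det\Gamma-t\operatorname{rank}\Gamma$. Call $\Gamma$ *tight* if $\phi(\Gamma)\le\phi(\Delta)$ for every subgroup $\Delta\subset\Gamma$. Taking $\Delta=\{0\}$ shows that tight lattices have $\phi\le0$. Tightness has two closure properties.

*Sums.* If $\Gamma$ is tight and $\Delta$ is any lattice, then (5) gives
$$\phi(\Delta+\Gamma)\le\phi(\Delta)+\phi(\Gamma)-\phi(\Delta\cap\Gamma)\le\phi(\Delta).$$
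Let $\Gamma_1,\Gamma_2$ be tight and $\Delta\subset\Gamma_1+\Gamma_2$. Applying this inequality twice gives $\phi(\Gamma_1+\Gamma_2)\le\phi(\Delta)$. So $\Gamma_1+\Gamma_2$ is tight.

*Shifts.* If $\Gamma$ is tight and $\Delta\subset\Gamma$, then Lemma 4 gives $\phi(z\Gamma)-\phi(z\Delta)\le\phi(\Gamma)-\phi(\Delta)\le0$. So $z\Gamma$ is tight.

Now let $\Gamma$ minimize $\phi$ over the subgroups of $\mathbb Z[z]_{<n}$. It is tight, and it is nonzero by hypothesis. Hence
$$\Gamma^+=\Gamma+z\Gamma+\dots+z^{n-1}\Gamma$$
is tight as well.

Let $g$ be a primitive integer polynomial that is a greatest common divisor of $\Gamma$ in $\mathbb Q[z]$. Then $\deg g<n$. By Gauss's lemma, $\Gamma=g\Gamma_0$ with $\Gamma_0\subset\mathbb Z[z]$. Choose $P\in\Gamma_0$ of maximal degree $d<n$, and put $N=n+d\le2n$.

We claim that $\Gamma^+$ has finite index in $g\,\mathbb Z[z]_{<N}$. The inclusion is clear. Let $F\in\mathbb Q[z]_{<N}$. Bézout's identity writes $F$ as a $\mathbb Q[z]$-combination of elements $P_i\in\Gamma_0$. Reducing the coefficients modulo $P$ gives
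$$F=QP+\sum_iQ_iP_i,\qquad\deg Q_i<d.$$
Then $\deg(QP)<N$, so $\deg Q<n$. Thus $gF$ lies in the rational span of $\Gamma^+$, which proves the claim.

Apply Gram–Schmidt to the basis $g,zg,\dots,z^{N-1}g$. Each resulting vector has the form $gQ$ with $Q$ real and monic, so its length is at least $\|gQ\|\ge M(gQ)\ge M(g)$. Consequently
$$e^{tN}\ge\det\Gamma^+\ge\det\big(g\,\mathbb Z[z]_{<N}\big)\ge\sqrt{q(g)}\;M(g)^{N-1}.$$
From $\sqrt{q(g)}\ge M(g)$ we get $M(g)\le e^t$. From $\sqrt{q(g)}\ge e^\tau|g(\lambda)|$ and $M(g)\ge1$ we get $|g(\lambda)|\le e^{2tn-\tau}$. ∎

### D.3 Entropy When No Sublattice Is Dense

A full-rank lattice in a Euclidean space is *stable* if it has determinant $1$ and all its subgroups have determinant at least $1$. We use the following published result.

**Fact.** *There is an absolute constant $C_0$ such that every stable lattice of rank $n$ has covering radius at most $\sqrt{C_0n}$.*

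Regev and Stephens-Davidowitz (2024, Section 6) bound this radius by a constant times $\sqrt n$ times the largest isotropic constant of a symmetric convex body of dimension at most $n$. Klartag and Lehec (2025) prove that isotropic constants are uniformly bounded.

**Lemma 6.** *Let $q$ be a positive definite form on $\mathbb R^n$ for which every subgroup $\Gamma\subset\mathbb Z^n$ has $\det\Gamma\ge e^{t\operatorname{rank}\Gamma}$. Let $\zeta$ be a finitely supported random vector in $\mathbb Z^n$, and let $\hat\zeta\in\mathbb R^n$ be a function of an observation $Y$. Then*
$$H(\zeta\mid Y)\le\frac n2\log\Big(2\pi e\Big(\frac{e^{-2t}\,\mathbb E\,q(\zeta-\hat\zeta)}n+C_0\Big)\Big).$$

*Proof.* Consider the positive semidefinite forms $q'\le e^{-2t}q$ for which every subgroup of $\mathbb Z^n$ has determinant at least $1$. They form a nonempty compact set, and all of them are positive definite. Choose $q'$ in this set to minimize $\det\mathbb Z^n$. We show that $\mathbb Z^n$ is stable for $q'$.

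Let $\Gamma_1$ have maximal rank among the subgroups of determinant $1$. By (5), the sum of two such subgroups again has determinant $1$. So all of them lie in the span of $\Gamma_1$.

Suppose that $\operatorname{rank}\Gamma_1<n$. Choose a nonzero linear form $l$ that vanishes on $\Gamma_1$ and satisfies $l^2\le q'$. Replacing $q'$ by $q'-\theta l^2\ge(1-\theta)q'$ leaves the subgroups of determinant $1$ unchanged. All other determinants are bounded away from $1$, so they stay at least $1$ for small $\theta>0$. But $\det\mathbb Z^n$ decreases, a contradiction. Hence $\Gamma_1$ has rank $n$, and $1\le\det\mathbb Z^n\le\det\Gamma_1=1$.

Let $U$ be independent of $(\zeta,Y)$ and uniform on the Voronoi cell of $\mathbb Z^n$ for $q'$. This cell is symmetric, has volume $1$ and tiles $\mathbb R^n$. The Fact gives $q'(U)\le C_0n$. Since $q'$ has determinant $1$, the Gaussian maximum entropy bound yields
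$$H(\zeta\mid Y)=\mathsf h(\zeta+U\mid Y)\le\mathsf h(\zeta-\hat\zeta+U)\le\frac n2\log\frac{2\pi e\,\mathbb E\,q'(\zeta-\hat\zeta+U)}n.$$
The cross term vanishes because $\mathbb EU=0$, and $q'\le e^{-2t}q$. ∎

**Lemma 7.** *For odd $k$, $H(\mathrm{Bin}(k,1/2))\ge\frac12\log(\pi ek/2)-1/k$.*

*Proof.* Write $k=2m-1$, and let $\beta_j$ be the binomial probabilities. Then $\beta_m=\binom{2m}m4^{-m}\le(\pi m)^{-1/2}$, and
$$\frac{\beta_{m+i}}{\beta_{m+i-1}}=\frac{m-i}{m+i}\le e^{-2i/m}.$$
Multiplying these bounds and using symmetry gives
$$-\log\beta_j\ge\tfrac12\log(\pi m)+\frac{(j-k/2)^2-1/4}m.$$
The variance is $k/4$, so the entropy is at least $\frac12\log(\pi em)-1/(2m)$. ∎

### D.4 Proof of Theorem 3

By Lemma 5, we may assume that the form (6) satisfies the hypothesis of Lemma 6. Put $v=(1,\lambda,\dots,\lambda^{n-1})$, so that $q(x)=\|x\|^2+e^{2\tau}\langle x,v\rangle^2$. Let $\mathcal I^\circ$ denote $\mathcal I_\tau(X_n)$ for fair digits in $\{0,1\}$.

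**Binary expansion.** Put $C_3=2+4e^2(1+C_0)$. Let $J$ be the least integer with $k:=2^J-1\ge C_3/t$. Then $J\le C_4\log(e/t)$. Set $n_0(t)=2k^2$.

Let $\zeta\in\mathbb Z^n$ have independent $\mathrm{Bin}(k,1/2)$ coordinates, and write $\zeta=\sum_{j<J}2^jb^{(j)}$ with $b^{(j)}\in\{0,1\}^n$. The map $x\mapsto k-x$ preserves the binomial law and flips every binary digit. So each $b^{(j)}$ is uniform on $\{0,1\}^n$, although these vectors are dependent.

Let $Y=(Y^{(j)})_{j<J}$, where $Y^{(j)}=e^\tau\langle b^{(j)},v\rangle+Z_j$. Subadditivity of entropy gives
$$I(\zeta;Y)=\mathsf h(Y)-J\,\mathsf h(Z)\le J\,\mathcal I^\circ.\tag{7}$$

**Estimating $\zeta$.** From $Y$ we can compute
$$e^{-\tau}\sum_j2^jY^{(j)}=\langle\zeta,v\rangle+e^{-\tau}G,\qquad G=\sum_j2^jZ_j,\qquad\mathbb EG^2\le k^2.$$
Let $\Pi$ be the Euclidean projection onto $v^\perp$, and set
$$\hat\zeta=\Pi\,\mathbb E\zeta+\big(\langle\zeta,v\rangle+e^{-\tau}G\big)\frac v{\|v\|^2}.$$
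Then $\zeta-\hat\zeta=\Pi(\zeta-\mathbb E\zeta)-e^{-\tau}Gv/\|v\|^2$. Since $\|v\|\ge1$, $\tau\ge0$ and $n\ge2k^2$,
$$\mathbb E\,q(\zeta-\hat\zeta)\le\frac{nk}4+2k^2\le n\Big(\frac k4+1\Big).$$
Lemma 6, together with $t\le1$ and $\log(1+x)\le x$, gives
$$\frac1nH(\zeta\mid Y)\le\frac12\log\frac{\pi ek}2-t+\frac{2e^2(1+C_0)}k.$$
Combining this with Lemma 7, we obtain
$$I(\zeta;Y)\ge n\Big(t-\frac{C_3}{2k}\Big)\ge\frac{nt}2.$$
By (7), $\mathcal I^\circ\ge nt/(2C_4\log(e/t))$.

**General digits.** It remains to show that $\mathcal I_\tau(X_n)\ge p\,\mathcal I^\circ$. By Assumption 1, we can generate the digits as follows. Choose $A\subset[0,n)$ by including each index independently with probability $p$. Use independent fair bits $b_i$ for $i\in A$, and draw the other digits from the residual law.

Let $Y^\circ=e^\tau\langle b,v\rangle+Z$, with $b$ uniform on $\{0,1\}^n$. Conditioning on $A$ and on the digits outside $A$ can only reduce $\mathsf h(e^\tau X_n+Z)$. Therefore
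$$\mathcal I_\tau(X_n)\ge\mathbb E_A\,I(b_A;Y^\circ\mid b_{A^c})\ge\mathbb E_A\sum_{i\in A}I(b_i;Y^\circ\mid b_0,\dots,b_{i-1})=p\,\mathcal I^\circ.$$
The second inequality uses the chain rule and the fact that conditioning on further independent bits cannot decrease the information about $b_i$. This proves (ii) with $c_3=1/(2C_4)$. ∎

### D.5 Proof of Theorem 4

Put $S=5/\varepsilon$, and apply Theorem 3 with $\tau=Sn$. Suppose that (i) holds for some $n$. Since $2t\le1/\varepsilon$ and $\log(2/\varepsilon)\le2/\varepsilon$,
$$|g(\lambda)|\le e^{-4n/\varepsilon}\le(\varepsilon/2)^ne^{-2n/\varepsilon}.$$

Let $\eta_1,\dots,\eta_m$ be the roots of $g$ within $\varepsilon/2$ of $\lambda$, counted with multiplicity. They are nonzero and have modulus at most $1-\varepsilon/2$. Reversing the coefficients of $g$ gives
$$e^t\ge M(g)\ge\prod_i|\eta_i|^{-1}\ge e^{m\varepsilon/2},$$
so $m\le2/\varepsilon$.

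The other roots are farther than $\varepsilon/2$ from $\lambda$, and the leading coefficient is a nonzero integer. Hence $\prod_i|\lambda-\eta_i|\le e^{-2n/\varepsilon}$. It follows that $m\ge1$ and that some $\eta_i$ has $|\lambda-\eta_i|\le e^{-n}$. The minimal polynomial of this root divides $g$, so $\deg\eta_i<n$ and $\log M(\eta_i)\le t$.

Since $\lambda$ is not $t$-approximable, this happens for only finitely many $n$. Thus (ii) holds for all large $n$.

Put $\ell=\log(e/\varepsilon)$, $c=c_2c_3/18$ and $h=c_3pt/\ell$. The condition $\gamma\ge2$ implies $t\ge\varepsilon$ and $h\ge\varepsilon$. The first of these gives $\log(e/t)\le\ell$, so $\mathcal I_{Sn}(X_n)\ge hn$ for large $n$. The second gives $\log(eS/h)\le\log(5e/\varepsilon^2)\le3\ell$. Also $h\le1\le S$. Finally,
$$\frac{c_2h}{\chi\log^2(eS/h)}\ge\frac{c_2c_3\,p\,t}{18\,\varepsilon\ell^3}=\gamma.$$
Theorem 2 and Lemma 1(c) complete the proof. ∎

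### D.6 Proofs of Corollaries 1 and 2

For Corollary 1, take $p=1$ and $t=(2/c)\,\varepsilon\log^3(e/\varepsilon)$, which is at most $1$ for small $\varepsilon$. Then $\gamma=2$. By Theorem 4, a singular parameter must be $t$-approximable.

For Corollary 2, let $t_0$ be the constant in Lehmer's conjecture. Any algebraic $\eta$ close enough to $\lambda\in(1/2,1)$ has $0<|\eta|<1$. Then $M(\eta)>1$, and so $\log M(\eta)>t_0$. Hence no $\lambda\in(1/2,1)$ is $t_0$-approximable. Theorem 4 applies whenever $\varepsilon\log^3(e/\varepsilon)\le c\,p\,t_0/2$, which holds for all sufficiently small $\varepsilon$. ∎
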